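# Guidance as Moment Matching: Third-Order Sampling for Every Data Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backour et al. interpret guidance as a DDIM step toward a random prediction with the posterior's mean and covariance. For a Gaussian prediction and uniformly smooth posterior moments, they bound the kernel MMD after $K$ steps by $O(K^{-2})$. We improve this result in three ways. First, we remove every assumption on the data and strengthen the metric. The same sampler has Wasserstein error $O(K^{-2})$, uniformly over all distributions on $\mathbb R^d$, and total variation error $\widetilde O(d^2/K^2)$ at a positive noise level. These bounds also hold for the guided sampler itself. Second, we raise the order. In their model of guidance, drawing the scale from a suitable two-point distribution gives $O(K^{-3})$ and $\widetilde O(d^3/K^3)$, with no additional predictions. Third, we prove that these orders are exact. No fixed, bounded distribution of the scale beats order three, and order three requires negative scales.

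## 1 Introduction

Diffusion samplers are usually run with *guidance* [9, 11]. At a noisy input $y$, a strong prediction $D_1$ and a weak prediction $D_0$ are merged into

$$D_w(y)=wD_1(y)+(1-w)D_0(y).\tag{1}$$

Backour et al. [2] explain its benefit through a simple model, in which $D_i$ is an average of $m_i$ independent posterior samples. For the right $w$, the prediction (1) has the posterior's mean and covariance. Their convergence theorem says that matching these two moments raises the order of DDIM [15] from one to two.

That theorem needs smoothness that typical data lack. It also uses a weak metric, leaves the role of the dimension open, and treats a Gaussian stand-in for (1). We remove these restrictions. We then show that second order is not the limit of guidance. The predictions $D_0$ and $D_1$ also carry the posterior's *skewness*. A constant scale cannot restore variance and skewness together, but a random scale can.

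In summary, we:

- **Prove second-order convergence for every data distribution,** in Wasserstein distance with no logarithmic loss, and in total variation with a step count nearly linear in $d$ (Theorems 1 and 2).
- **Introduce skewness-matched guidance,** which has the same guarantees at third order and uses at most two predictions per step (Proposition 3).
- **Determine the limits of guidance:** the orders are exact, order three is optimal among fixed rules, and it is unreachable with nonnegative scales (Theorem 4 and Proposition 5).

## 2 Related Work

**Samplers that use the posterior covariance.** Schioppa and Salimans [14] add covariance-shaped noise to the DDIM step and study it empirically. The MMD bound of [2] is, to our knowledge, the only earlier second-order guarantee for that step. For DDPM, Akhtar et al. [1] obtain path KL divergence $O(K^{-2})$ from covariance matching, which gives $O(K^{-1})$ in total variation. A path-space comparison is unavailable here: for discrete data, the Gaussian step and the exact posterior step are mutually singular.

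**Rates under weak assumptions.** Li et al. [12] prove a total variation rate $\widetilde O(d/K)$ for the deterministic probability-flow sampler. The DDIM case of Theorem 1 is a bound of that type, and we do not claim it as new. With accurate scores, faster rates are known for other algorithms. These include an ODE-plus-noising scheme with $\widetilde O(d/\sqrt\epsilon)$ steps [18], higher-order ODE solvers [13], and rejection-based samplers with polylogarithmic dependence on $1/\epsilon$ and $\widetilde O(d)$ or $\widetilde O(\sqrt d)$ queries [4, 5]. We do not improve the query complexity of that setting. Its guarantees require a small mean-square score error, whereas the error of $D_0$ and $D_1$ stays fixed as $K$ grows.

**Randomized predictions.** Vardanyan and Dalalyan [17] analyze DDIM-type samplers with random score estimates, assuming a pointwise bound on the posterior covariance. Their Heun scheme has $W_2$ discretization error $O(K^{-2})$, but centered score noise adds a term of order $(\log K)/\sqrt K$. We assume nothing about the data and instead use the structure of the noise in the model of [2]. The *total* error is then $O(K^{-3})$ in $W_1$.

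**Tools.** The comparison with exact posterior draws and the telescoping sum follow [2]. Summing squared posterior covariances over noise levels is an idea from [3, 12]. Complex reweighting of the posterior, controlled by an exponential moment, appears in Gao and Jiao [6], and expansions in independent posterior copies appear in [7]. One of our lower bounds computes a leading error term in the manner of Talay and Tubaro [16].

## 3 Background

**Forward process.** Let $\mu$ be any probability measure on $\mathbb R^d$. Take independent $X\sim\mu$ and $Z\sim\mathcal N(0,I)$, and let $p_\sigma$ be the law, or density, of $X+\sigma Z$. The posterior at $y$ is

$$\pi_{\sigma,y}(dx)\propto e^{-|y-x|^2/2\sigma^2}\mu(dx).$$

It has all moments, even if $\mu$ has none. We write $D$ for its mean and $\Sigma$ for its covariance.

**Sampling.** Given levels $\sigma_0>\dots>\sigma_K\ge0$, the sampler starts, as in [2], from $Y_0\sim p_{\sigma_0}$ and iterates

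$$Y_{k+1}=Y_k+h_k(\hat x_k-Y_k),\qquad h_k=1-\sigma_{k+1}/\sigma_k.\tag{2}$$

Here $\hat x_k$ is a prediction of the clean sample. Let $q_K$ be the law of $Y_K$. The *posterior sampler* takes $\hat x_k\sim\pi_{\sigma_k,Y_k}$. It is exact: $(\hat x_k,Y_k)$ has the law of $(X,X+\sigma_kZ)$, so $Y_{k+1}\sim p_{\sigma_{k+1}}$.

**Guidance.** We use the model of [2] with integer sample counts $2\le m_0<m_1$. At each step, $D_i$ is the average of $m_i$ fresh independent posterior samples, and $\hat x_k=D_w(Y_k)$.

**Metrics.** We use total variation (TV), the Wasserstein distance $W_1$, and the MMD of the kernel $e^{-|x-y|^2/2\ell^2}$. Functions in the unit ball of this kernel's Hilbert space are bounded by $1$ and are $1/\ell$-Lipschitz. Hence $\mathrm{MMD}\le\min(2\,\mathrm{TV},W_1/\ell)$.

## 4 Revisiting the Second-Order Guarantee

The result of [2, Appendix A.1] concerns $\hat x\sim\mathcal N(D,\Sigma)$. It assumes that $(D-y)/\sigma$ and $\Sigma^{1/2}/\sigma$ have uniformly bounded derivatives up to order three, that $\Sigma^{1/2}/\sigma$ is bounded, and that the third absolute central posterior moment is $O(\sigma^3)$. It concludes that $\mathrm{MMD}(q_K,\mu)=O(K^{-2})$ on grids with steps $O(1/K)$.

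**The assumptions exclude two-point data.** If $\mu$ is uniform on $\{-1,1\}$, then $\Sigma=1$ at $y=0$ for every $\sigma$. So $\Sigma^{1/2}/\sigma$ is unbounded.

**The guided prediction is not Gaussian.** For finite $m_0,m_1$, its third cumulant is a multiple of the posterior's. We use this to gain an order.

## 5 Guidance as Moment Matching

### 5.1 Prediction rules

One family contains all the samplers above. Let $X_1,\dots,X_m$ be independent posterior samples and let $\varepsilon\sim\mathcal N(0,I)$. For real weights $(a_1,\dots,a_m,b)$, set

$$\hat x=D+\sum_{l=1}^m a_l(X_l-D)+b\,\Sigma^{1/2}\varepsilon.\tag{3}$$

The $j$-th cumulant of $\hat x$ is $s_j$ times that of the posterior, where

$$s_1=1,\qquad s_2=b^2+\sum_l a_l^2,\qquad s_j=\sum_l a_l^j\quad(j\ge3).$$

A **rule** is a probability law for the weights, with $m\ge1$ and $s_2\le A^2$ almost surely for some $A\ge1$. The weights are drawn afresh at each step, independently of everything else. The **order** of the rule is the largest $r\in\{1,2,3\}$ such that $\mathbb Es_j=1$ for all $j\le r$. Second and third cumulants are central moments, so a rule of order $r$ reproduces the first $r$ posterior moments.

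DDIM ($a=0$, $b=0$) has order one. The mean + covariance sampler of [2] ($a=0$, $b=1$) has order two, with $m=A=1$. Guidance has $b=0$, with $m_1$ weights equal to $w/m_1$ and $m_0$ weights equal to $(1-w)/m_0$. These sum to one, so $D$ cancels from (3), and

$$s_2(w)=\frac{w^2}{m_1}+\frac{(1-w)^2}{m_0},\qquad s_3(w)=\frac{w^3}{m_1^2}+\frac{(1-w)^3}{m_0^2}.\tag{4}$$

The variance-matched scales of [2] solve $s_2(w)=1$ and have order two.

### 5.2 Convergence for every data distribution

**Theorem 1 (total variation).** *There is a universal constant $C$ with the following property. Take any $\mu$, any rule of order $r$, and the grid $\sigma_k=\sigma_0e^{-kL/K}$ with $L>0$. If $K\ge CA\sqrt m\,dL\log^4(2md)$, then*

$$\mathrm{TV}(q_K,p_{\sigma_K})\le CA^{r+1}(1+L)\Big(\frac{dL}{K}\Big)^{r}.$$

Since $W_1(p_{\sigma_K},\mu)\le\sigma_K\sqrt d$, this also bounds the MMD to $\mu$, with explicit dependence on $d$. The next result runs to zero noise and loses no logarithm. It uses a polynomial grid of the kind introduced by Karras et al. [10].

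**Theorem 2 (Wasserstein distance).** *Take a rule of order $r$ and the grid $\sigma_k=\sigma_0(1-k/K)^\rho$ with $\rho>r$. There is a constant $C=C(d,m,A,\rho)$ such that, for every $\mu$ and every $K\ge1$,*

$$\ell\cdot\mathrm{MMD}(q_K,\mu)\le W_1(q_K,\mu)\le C\sigma_0K^{-r}.$$

The proofs are in Appendices A.1–A.6. With $r=2$, Theorem 2 gives the rate of [2] for the same sampler, in a stronger metric and with a constant that does not depend on the data. Refining the grid near zero is necessary for this. On the uniform grid, that sampler has worst-case $W_1$ error at least $c\sigma_0/K$ (Appendix A.8).

### 5.3 Method: Skewness-Matched Guidance

We now choose a law for $w$ with $\mathbb Es_2=\mathbb Es_3=1$. Let $w^\circ$ be the smallest real root of

$$s_3(w)-s_2(w)=\frac{s_2(w)-1}{m_1},\qquad\text{and put}\qquad q^\circ=\frac{1-1/m_1}{s_2(w^\circ)-1/m_1}.\tag{5}$$

The cubic has the root $w=1$, so $w^\circ$ is found by solving a quadratic. *Skewness-matched guidance* uses $w=w^\circ$ with probability $q^\circ$ at each step. Otherwise it uses $w=1$, that is, no guidance.

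**Proposition 3.** *For all $2\le m_0<m_1$, we have $w^\circ<0$ and $0<q^\circ<1$, and skewness-matched guidance has order three. Hence Theorems 1 and 2 apply to it with $r=3$, $m=m_0+m_1$ and $A^2=s_2(w^\circ)$.*

The proof is in Appendix A.7. For $m_0=2$ and $m_1=4$, the rule guides with $w^\circ=-1-\sqrt{5/3}$ on about $12\%$ of the steps. For fixed $m_0,m_1$, total variation error $\epsilon$ takes $\widetilde O(d\,\epsilon^{-1/3})$ steps, where $\widetilde O$ hides powers of $L$ and $\log d$.

## 6 What Moment Matching Rules Out

**The orders are exact.** Errors from unmatched moments could in principle cancel across steps. In general they do not, even for smooth data on the line and in MMD.

**Theorem 4.** *Take a rule of order $r$ other than the posterior sampler, the grid of Theorem 2, and any $\ell>0$. There is a distribution $\mu$ on $\mathbb R$ with a smooth positive density such that*

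$$\liminf_{K\to\infty}K^r\,\mathrm{MMD}(q_K,\mu)>0.$$

So the mean + covariance sampler and variance-matched guidance have worst-case error $\Theta(K^{-2})$, while skewness-matched guidance has worst-case error $\Theta(K^{-3})$. The family (3) includes affine combinations of any number of models, so adding models does not give a fourth order.

**Negative scales are necessary.** Backour et al. observe that variance can be matched with either sign of $w$. Skewness separates the two signs.

**Proposition 5.** *Every rule of order three obtained by randomizing $w$ in (1) has $\mathbb P(w<0)>0$.*

Proposition 5 is proved in Appendix A.7 and Theorem 4 in Appendix A.8.

## 7 Conclusion

For the rules (3), matching $r$ posterior moments gives convergence of order $r$ on every data distribution. In the guidance model of [2], an occasional negative scale matches three moments, and this attains the best order available to a fixed rule.

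**Limitations and future work.** The guidance results concern an idealized model with fresh prediction errors at each step and constant $m_0,m_1$. They make no claim about trained networks. We have not shown that the dependence on $d$ in Theorem 1 is optimal. Theorem 4 does not cover rules that vary with the step, the input or $K$.

# Appendix

## A Proofs

We expand the law after one step in powers of the step size (A.2), bound the coefficients (A.3), and sum over noise levels (A.4). This gives Theorem 1 (A.5) and Theorem 2 (A.6). We then treat random scales (A.7) and lower bounds (A.8).

In A.1–A.5, $C$ and $c$ are universal positive constants. For a signed measure, $\|\cdot\|$ is the total mass of its absolute value. For a random variable, $\|\cdot\|_n$ is the $L^n$ norm. On $\mathbb C^d$, the product $\theta\cdot\xi$ is bilinear and $|\theta|$ is the Hermitian norm. Tensors carry the Frobenius norm, and $\nabla^j{:}M=\sum\partial_{i_1}\cdots\partial_{i_j}M_{i_1\dots i_j}$.

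### A.1 The posterior near a point

By rescaling the data, we may analyze a single step at $\sigma=1$. Write $p=p_1$ and $\pi_v=\pi_{1,v}$. Fix $v\in\mathbb R^d$ and let $\mathbb E_v$ denote expectation over $X\sim\pi_v$. Define

$$\zeta=v-X,\qquad z=\mathbb E_v\zeta,\qquad \xi=z-\zeta=X-D(v),\qquad \Lambda(\theta)=\log\mathbb E_ve^{\theta\cdot\xi},$$

$$B=d+\log\mathbb E_ve^{|\zeta|^2/4},\qquad V=B+\operatorname{tr}\Sigma^2+z^\top\Sigma z+\operatorname{Var}_v|\xi|^2.$$

**Tails.** When $v\sim p$, the vector $\zeta$ is standard Gaussian, so $\mathbb Ee^{B-d}=2^{d/2}$. Markov's inequality gives

$$\mathbb P(B>2d+t)\le e^{-t},\qquad \|B\|_{L^n(p)}\le Cnd.\tag{6}$$

For fixed $v$, Markov's and Jensen's inequalities give

$$\mathbb P_v(|\zeta|^2>4B+4t)\le e^{-t},\qquad |z|^2+\operatorname{tr}\Sigma\le4B,\qquad \|\zeta\|_n+\|\xi\|_n\le C\sqrt{nB}.\tag{7}$$

In particular, $B\le V\le CB^2$.

We have $\nabla\log p=-z$. Derivatives of posterior moments of $\zeta$, in $v$ or in the noise level, are polynomials in such moments. By (6) and (7) they lie in every $L^n(p)$. This justifies the integrations by parts below.

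**Complex tilts.** For $\theta\in\mathbb C^d$ with $|\theta|\le c/\sqrt B$, (7) gives

$$|\mathbb E_ve^{\theta\cdot\xi}-1|\le\mathbb E_v\big[|\theta\cdot\xi|^2e^{|\theta||\xi|}\big]\le CB|\theta|^2\le\tfrac12.$$

So $\Lambda$ is analytic on this ball. Differentiating under the expectation,

$$|\Lambda|\le CB|\theta|^2,\qquad|\nabla\Lambda|\le CB|\theta|,\qquad|\nabla^2\Lambda|+|\operatorname{tr}\nabla^2\Lambda|\le CB.\tag{8}$$

The factor $e^{|\theta||\xi|}$ is bounded on $\{|\zeta|^2\le12B\}$, and the complement has probability at most $e^{-2B}$. Using Cauchy–Schwarz on the complement, we also get

$$|\Lambda(\theta)|\le C(\theta^*\Sigma\theta+e^{-B}).\tag{9}$$

**Change of base point.** For real $\theta$,

$$\frac{p(v+\theta)}{p(v)}=e^{-\theta\cdot z-\theta\cdot\theta/2+\Lambda(\theta)},\qquad\frac{d\pi_{v+\theta}}{d\pi_v}=e^{\theta\cdot\xi-\Lambda(\theta)}.$$

Hence $p(v+\theta)\,\pi_{v+\theta}^{\otimes n}=p(v)R_n(\theta)\,\pi_v^{\otimes n}$, where

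$$R_n(\theta)=\exp\big(\theta\cdot(T-z)-\theta\cdot\theta/2-(n-1)\Lambda(\theta)\big),\qquad T=\sum_{l=1}^n\xi_l.\tag{10}$$

**Lagrange–Good formula [8].** Let $R$ (scalar) and $\Phi$ ($\mathbb C^d$-valued) be analytic near $0\in\mathbb C^d$. Let $\theta(h)$ be the analytic solution of $\theta=h\Phi(\theta)$ with $\theta(0)=0$. Then, for small $h$,

$$\frac{R(\theta(h))}{\det\big(I-h\nabla\Phi(\theta(h))\big)}=\sum_{j\ge0}\frac{h^j}{j!}\,\nabla^j{:}\big(R\,\Phi^{\otimes j}\big)(0).\tag{11}$$

### A.2 Expansion of a single step

Let $Q$ be the Markov kernel $y\mapsto y+h(\hat x-y)$. Define

$$M_j(y)=\mathbb E\big[(y-\hat x)^{\otimes j}\,\big|\,y\big],\qquad c_j=\frac1{j!}\nabla^j{:}(pM_j).$$

Then $c_0=p$, and $\int c_j=0$ for $j\ge1$.

**Lemma 6.** *For every $n\ge1$ and $0<h\le1$,*

$$\Big\|pQ-\sum_{j<n}h^jc_j\Big\|\le\big(CA\sqrt m\,n^3dh\big)^n.$$

*Proof.* By averaging, it suffices to treat fixed weights. We bound $pQ$ from below and then use conservation of mass.

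**A smooth version of the Gaussian term.** The matrix $\Sigma^{1/2}$ need not be smooth in $y$, so we realize the Gaussian differently. Let $W$ be an isonormal Gaussian process on $L^2(\mu)$, and set

$$\Gamma(y)=2\nabla_yW\big((d\pi_y/d\mu)^{1/2}\big)=W\big((x-D(y))(d\pi_y/d\mu)^{1/2}\big).$$

Then $\Gamma(y)\sim\mathcal N(0,\Sigma(y))$. For fixed $v$, the process $W_v(f)=W(f\,(d\pi_v/d\mu)^{1/2})$ is isonormal on $L^2(\pi_v)$, and

$$\Gamma(v+\theta)=2\nabla\big(e^{-\Lambda/2}g\big)(\theta),\qquad g(\theta)=\sum_{k\ge0}\frac{W_v(\xi^{\otimes k})\cdot\theta^{\otimes k}}{2^kk!}.$$

For tensor-valued $f$ we have $\|W_v(f)\|_n\le C\sqrt n\,\|f\|_{L^2(\pi_v)}$. With (7), this shows that $g$ is almost surely entire. Hence $\Gamma$ has a smooth version on $\mathbb R^d$.

On the ball $|\theta|\le c/\sqrt B$, the functions $g,\nabla g,\nabla^2g,\Delta g$ are bounded by

$$\sum_k|W_v(f\otimes\xi^{\otimes k})|\frac{(c/\sqrt B)^k}{k!}$$

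with $f=1,\ \xi,\ \xi\otimes\xi,\ |\xi|^2$ respectively. By (7), the $L^n$ norms of these four sums are at most $C\sqrt n$ times $1,\sqrt B,B,B$.

Let $\xi_1,\dots,\xi_m$ be independent copies of $\xi$, independent of $W$, and put $S=\sum a_l\xi_l$. Let $N\ge1$ be the least number such that $|S|\le AN\sqrt B$, $|T|\le N\sqrt{mB}$, and, on the same ball,

$$|\Gamma(v+\theta)|\le N\sqrt B,\qquad|\nabla\Gamma(v+\theta)|+|\operatorname{tr}\nabla\Gamma(v+\theta)|\le NB.$$

Symmetrization and the Kahane–Khintchine inequality give $\|S\|_n\le C\sqrt n\,A\|\xi\|_n$ and $\|T\|_n\le C\sqrt{nm}\,\|\xi\|_n$ for $n\ge2$. Together with (7), (8) and the bounds on $g$, this yields $\|N\|_n\le Cn$.

**A lower bound on the density.** Put $a_0=1-\sum a_l$, so $|a_0|\le2A\sqrt m$. For fixed $x_1,\dots,x_m$ and $W$, the step is the smooth map

$$y\mapsto y-h\Big(y-a_0D(y)-\sum_l a_lx_l-b\Gamma(y)\Big),$$

applied to the measure $p(y)\prod_l(d\pi_y/d\mu)(x_l)\,dy$. The point $v+\theta$ is mapped to $v$ exactly when $\theta=h\Phi(\theta)$, where

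$$\Phi(\theta)=\theta+z-a_0\nabla\Lambda(\theta)-S-b\Gamma(v+\theta).$$

Apply the area formula, integrate over $\mu^{\otimes m}$ and $W$, and use (10). This shows that $pQ$ dominates the measure with density

$$q(v)=p(v)\,\mathbb E_v\sum_\theta\frac{R_m(\theta)}{|\det(I-h\nabla\Phi(\theta))|}.\tag{12}$$

The sum runs over the real solutions of $\theta=h\Phi(\theta)$ with nonzero determinant, and the expectation includes $W$.

On the complex ball $|\theta|\le c/(N\sqrt{mB})$, (8) and the definition of $N$ give

$$|R_m|\le C,\qquad|\Phi|\le CAN\sqrt B,\qquad|\nabla\Phi|+|\operatorname{tr}\nabla\Phi|\le CA\sqrt m\,NB.$$

Let $h_*=c'/(A\sqrt m\,N^2B)$ with $c'$ small. For complex $|h|\le h_*$, the map $h\Phi$ is a contraction of this ball into its interior. Its fixed point $\theta(h)$ is analytic in $h$ and real for real $h$.

Any matrix $J$ with $|J|\le1/2$ satisfies $|\log\det(I-J)|\le|\operatorname{tr}J|+|J|^2$. Therefore

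$$F(h)=\frac{R_m(\theta(h))}{\det(I-h\nabla\Phi(\theta(h)))}=\sum_jF_jh^j$$

is bounded by $C$ on $|h|\le h_*$, and $|F_j|\le Ch_*^{-j}$. Treating $h\le h_*/2$ and $h>h_*/2$ separately, we obtain for every $h>0$

$$\Big|\mathbf 1_{\{h\le h_*/2\}}F(h)-\sum_{j<n}F_jh^j\Big|\le C(2h/h_*)^n.\tag{13}$$

**The coefficients.** For real $\theta$, (10) gives $p(v)\,\mathbb E_v[R_m\Phi^{\otimes j}](\theta)=(pM_j)(v+\theta)$. On $|\theta|\le c/\sqrt B$ the integrand is analytic and has an integrable bound, so we may differentiate under the expectation. By (11), $p(v)\,\mathbb E_vF_j=c_j(v)$.

Keep only the solution $\theta(h)$ in (12), and only when $h\le h_*/2$. Then (13) and $\mathbb E_vN^{2n}\le(Cn)^{2n}$ give

$$q(v)\ge\sum_{j<n}h^jc_j(v)-p(v)\big(CA\sqrt m\,n^2Bh\big)^n.$$

By (6), the negative part of $pQ-\sum_{j<n}h^jc_j$ has mass at most $(CA\sqrt m\,n^3dh)^n$. This signed measure has total mass zero, so its positive part has the same mass. ∎

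### A.3 Size of the coefficients

Let $c_j^\star$ be the coefficients of the posterior sampler. A rule of order $r$ has $c_j=c_j^\star$ for $j\le r$. The estimates above bound $c_j/p$ by a multiple of $B^j$. For the difference $c_j-c_j^\star$, we can replace $B^2$ by $V$. This saves a factor of $d$ in Theorem 1.

**Lemma 7.** *For every $j\ge2$, pointwise,* $\ |c_j-c_j^\star|\le p\,(CAj^3B)^j\,V/B^2$.

*Proof.* Again fix the weights.

**Reduction to $j$ samples.** Choose complex numbers $\alpha_1,\dots,\alpha_j$ with $\sum_l\alpha_l^i=s_i$ for $i=1,\dots,j$. They are the roots of the monic polynomial determined by Newton's identities. Since $|s_i|\le A^i$, induction in those identities bounds the $i$-th elementary symmetric function by $A^i$. Hence $|\alpha_l|\le2A$.

The complex vector $\sum_l\alpha_l(y-X_l)$ has the same cumulants as $y-\hat x$ up to order $j$. So its $j$-th moment tensor is $M_j(y)$. At $y=v+\theta$ it equals $\theta+u$, where

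$$u=\sum_l\alpha_l\zeta_l=z-S,\qquad S=\sum_l\alpha_l\xi_l.$$

Apply (10) and (11) with $\Phi(\theta)=\theta+u$. We find that $c_j(v)/p(v)$ is the expectation of the $j$-th Taylor coefficient of

$$F(h)=(1-h)^{-d}R_j(tu),\qquad t=\frac h{1-h}.$$

**Atypical samples.** Let $N=1+\max_l|\zeta_l|^2/B$. Then $|u|\le2Aj\sqrt{BN}$ and $|T-z|\le Cj\sqrt{BN}$. By (8) and $B\ge d$, the function $F$ is analytic and bounded by $C$ on $|h|\le c/(Aj^2BN)$.

The event $\mathcal E=\{N\le13\}$ has $\mathbb P_v(\mathcal E^c)\le je^{-2B}$, and $\mathbb E_vN^{2j}\le(Cj)^{2j}$. By Cauchy's estimate and Cauchy–Schwarz, $\mathcal E^c$ contributes at most $(CAj^3B)^je^{-B}$ to $c_j/p$. This is within the claimed bound, because $e^{-B}\le1/B\le V/B^2$.

**Typical samples.** On $\mathcal E$, for $|h|\le h_0=c/(13Aj^2B)$, write

$$\log R_j(tu)=-t(|z|^2+\operatorname{tr}\Sigma)+tU+\vartheta,$$

$$U=z\cdot T+z\cdot S-(S\cdot T-\operatorname{tr}\Sigma),\qquad\vartheta=-\tfrac12t^2u\cdot u-(j-1)\Lambda(tu).$$

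All three terms are bounded by $C$. Since $\sum\alpha_l=1$, the variable $U$ is a linear combination of the centered variables $z\cdot\xi_l$, $|\xi_l|^2-\operatorname{tr}\Sigma$, and $\xi_l\cdot\xi_{l'}$ with $l\ne l'$. Each of these has variance at most $V$, and the absolute values of the coefficients sum to at most $CAj^2$. So

$$\mathbb E_vU=0,\qquad\mathbb E_v|tU|^2\le CV/B^2.$$

It follows that

$$|\mathbb E_v\mathbf 1_{\mathcal E}\,tU|=|\mathbb E_v\mathbf 1_{\mathcal E^c}\,tU|\le\mathbb E_v|tU|^2+\mathbb P_v(\mathcal E^c)\le CjV/B^2.$$

Next, $|tu|^2\le C/B$ on $\mathcal E$, and $\mathbb E_vu^*\Sigma u=z^\top\Sigma z+\sum_l|\alpha_l|^2\operatorname{tr}\Sigma^2\le CA^2jV$. Thus (9) gives $\mathbb E_v\mathbf 1_{\mathcal E}|\vartheta|\le CjV/B^2$.

On $\mathcal E$ we have $e^{tU+\vartheta}=1+tU+O(|tU|^2+|\vartheta|)$. Hence, for $|h|\le h_0$,

$$\big|\mathbb E_v[\mathbf 1_{\mathcal E}F(h)]-H(h)\big|\le CjV/B^2,\qquad H(h)=(1-h)^{-d}e^{-t(|z|^2+\operatorname{tr}\Sigma)}.$$

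By Cauchy's estimate, $c_j/p$ lies within $(CAj^3B)^jV/B^2$ of the $j$-th Taylor coefficient of $H$. The function $H$ does not depend on the weights, so the same holds for $c_j^\star/p$. ∎

### A.4 Summing over noise levels

Define $G(\sigma)=d+\mathbb E_{p_\sigma}|\sigma^{-2}\Sigma-I|^2$. This quantity is unchanged when we rescale to unit noise.

**Lemma 8.**

*(a) At unit noise, $\mathbb E_p[B^{j-2}V]\le(Cj)^jd^{j-2}G$ for $j\ge2$.*

*(b) The integral of $G(\sigma)\,d\sigma/\sigma$ over an interval of logarithmic length $L$ is at most $Cd(1+L)$.*

*(c) $\sigma G'(\sigma)\le Cd\,G(\sigma)$.*

*Proof.* (a) Let $\chi=|\zeta|^2-\mathbb E_v|\zeta|^2=|\xi|^2-\operatorname{tr}\Sigma-2z\cdot\xi$. For $v\sim p$, we have $\mathbb E\chi^2\le\operatorname{Var}|Z|^2=2d$. Put $\beta=\mathbb E\,z^\top\Sigma z$. We integrate by parts, using $\nabla z=I-\Sigma$ and $\operatorname{div}\Sigma=\mathbb E_v[|\xi|^2\xi]$:

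$$\beta=\mathbb E\operatorname{div}(\Sigma z)=\mathbb E[(z\cdot\xi)\chi]+2\beta+\mathbb E\operatorname{tr}\Sigma-\mathbb E\operatorname{tr}\Sigma^2.$$

So $\beta\le\mathbb E\operatorname{tr}\Sigma^2+\sqrt{2d\beta}$. Since $\mathbb E\operatorname{tr}\Sigma^2\le2G$, we get $\beta\le CG$. Also $\mathbb E\operatorname{Var}_v|\xi|^2\le2\mathbb E\chi^2+8\beta$. Hence $\mathbb EV\le CG$.

The set $\{B\le4d\}$ therefore contributes at most $C(4d)^{j-2}G$. On its complement, $V\le CB^2$, (6) and Cauchy–Schwarz give at most $(Cjd)^je^{-d}$. Since $d^2e^{-d}\le1$, part (a) follows.

(b), (c) Let $\tau=\sigma^2$ and $f=\log p_\sigma$, so that $\partial_\tau f=\frac12(\Delta f+|\nabla f|^2)$ and $\tau\nabla^2f=\Sigma/\tau-I$. If a tensor field satisfies $\partial_\tau F=\frac12\Delta F+\nabla f\cdot\nabla F+E$, then integration by parts gives

$$\frac d{d\tau}\mathbb E|F|^2=-\mathbb E|\nabla F|^2+2\mathbb E\langle F,E\rangle.$$

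Take $F=\nabla f$, for which $E=0$. The Fisher information $\mathcal I=\mathbb E|\nabla f|^2\le d/\tau$ then satisfies the classical identity $\mathcal I'=-\mathbb E|\nabla^2f|^2$. Hence

$$\int(G-d)\frac{d\tau}\tau=-\int\tau\,\mathcal I'\,d\tau\le d+\int\mathcal I\,d\tau\le d+2dL,$$

which proves (b).

Now take $F=\nabla^2f$, for which $E=F^2$. We get

$$\tau\frac{dG}{d\tau}\le2G+2\,\mathbb E\operatorname{tr}(\Sigma/\tau-I)^3.$$

At unit noise, $\operatorname{tr}(\Sigma-I)^3\le4B|\Sigma-I|^2\le4BV$. Part (a) with $j=3$ proves (c). ∎

### A.5 Convergence in total variation

From here on, write $p_k=p_{\sigma_k}$, let $Q_k$ be the kernel of step $k$, and set

$$e_k=p_kQ_k-p_{k+1}.$$

*Proof of Theorem 1.* Every step has $h=1-e^{-L/K}\le L/K$. Take $n=5+\lceil2\log_2(md)\rceil$. Apply Lemma 6 to the rule and to the posterior sampler, which maps $p_k$ to $p_{k+1}$. With Lemmas 7 and 8(a), this gives

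$$\|e_k\|\le\frac{G(\sigma_k)}{d^2}\sum_{j=r+1}^{n-1}(C_0Aj^4dh)^j+2\big(C_0A\sqrt m\,n^3dh\big)^n$$

for a universal $C_0$. The hypothesis on $K$ ensures that $C_0A\sqrt m\,n^4dh\le1/4$ and $dL/K\le1$.

The sum over $j$ is then at most $C(Adh)^{r+1}\sum_jj^{16}4^{-j}\le C(Adh)^{r+1}$. The last term is at most $C(Adh)^{r+1}m^2n^{12}4^{-n}\le C(Adh)^{r+1}/d^2$. Therefore

$$\|e_k\|\le CA^{r+1}d^{r-1}(L/K)^{r+1}G(\sigma_k).$$

By Lemma 8(c), $G(\sigma_k)\le CG(\sigma)$ for $\sigma\in[\sigma_{k+1},\sigma_k]$. Lemma 8(b) then gives $\sum_k(L/K)G(\sigma_k)\le Cd(1+L)$. Markov kernels contract $\|\cdot\|$, so $\|q_K-p_K\|\le\sum_k\|e_k\|$, and the theorem follows. ∎

### A.6 Convergence in Wasserstein distance

The idea is that mass misplaced at level $\sigma$ travels only a distance $O(\sigma)$ afterward.

*Proof of Theorem 2.* Rescale so that $\sigma_0=1$. Constants may now depend on $d,m,A,\rho$, but not on $\mu$ or $K$. Put $n_k=K-k$, so that $1/n_k\le h_k\le\rho/n_k$. Let $B_k(y)$ be the quantity $B$ at level $\sigma_k$, after rescaling to unit noise.

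By Kantorovich duality, it suffices to test against a bounded $1$-Lipschitz function $\varphi$. Let $f_k(y)=\mathbb E[\varphi(Y_K)\mid Y_k=y]$.

**A crude displacement bound.** We claim that, for $k\le i<K$ and all $y,y'$,

$$\int|x-y'|^2\,d\pi_{\sigma_i,y'}\le C\big(\sigma_k^2B_k(y)+|y'-y|^2\big).\tag{14}$$

The left side is nondecreasing in $\sigma_i$, because its derivative in $\sigma_i^{-2}$ is minus half a variance. So we may take $i=k$ and rescale to unit noise. Let $\theta=y'-y$ and $M^2=\int|x-y|^2d\pi_{y'}$. The Donsker–Varadhan inequality and $\Lambda(\theta)\ge0$ give

$$M^2/4\le B+\mathrm{KL}(\pi_{y'}\|\pi_y)\le B+\theta\cdot(D(y')-D(y))\le B+|\theta|(M+2\sqrt B).$$

Thus $M\le C(\sqrt B+|\theta|)$, which proves (14).

Given $Y_i=y'$, the mean of $|\hat x_i-y'|^2$ is at most $A^2$ times the left side of (14). Start the chain at $Y_k=y$ and put $\Delta_i=\|Y_i-y\|_2$. Then

$$\Delta_{i+1}\le\Delta_i+Ch_i\big(\sigma_k\sqrt{B_k(y)}+\Delta_i\big).$$

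Since $\sum_{i\ge k}h_i\le\rho(1+\log n_k)$, there is a constant $\gamma>0$ such that

$$\max_{k\le i\le K}\|Y_i-y\|_2+\max_{k\le i<K}\|\hat x_i-Y_i\|_2\le C\sigma_kn_k^\gamma\sqrt{B_k(y)}.\tag{15}$$

With (6), this proves the theorem for bounded $K$. So assume that $K$ is large.

**The last steps.** Let $\beta=\frac{\rho-r}{2(\rho+\gamma)}$ and $k_*=K-\lceil K^\beta\rceil$. If $Y_{k_*}\sim p_{k_*}$, then (15) gives

$$\|Y_K-Y_{k_*}\|_2\le CK^{-(\rho+r)/2}.\tag{16}$$

The distance $W_1(p_{k_*},\mu)$ obeys the same bound. Telescoping the identity $\int f_k\,dp_k=\int f_{k+1}\,dp_{k+1}+\int f_{k+1}\,de_k$ therefore yields

$$\int\varphi\,d(q_K-\mu)=\sum_{k<k_*}\int f_{k+1}\,de_k+O\big(K^{-(\rho+r)/2}\big).\tag{17}$$

**The error of an earlier step.** For $k<k_*$ we have $h_k\le\rho K^{-\beta}$. Fix an integer $n$, large in terms of $\beta,\gamma,\rho$. By Lemmas 6 and 7, $e_k$ is the sum of a measure of norm $O(h_k^n)$ and a density bounded by $Cp_k\sum_{j=r+1}^{n-1}(h_kB_k)^j$.

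By (6), the part of this density on $\{B_k>h_k^{-1/4}\}$ also has norm $O(h_k^n)$. On the complementary set, Jensen's inequality and (7) give

$$\frac{p_{k+1}}{p_k}=(1-h_k)^{-d}\,\mathbb E_v\exp\Big(-\big((1-h_k)^{-2}-1\big)\frac{|\zeta|^2}2\Big)\ge e^{-Ch_kB_k}\ge c.$$

Consequently $e_k=\psi_kp_{k+1}+e_k'$, where

$$|\psi_k|\le Ch_k^{3/2},\qquad\|\psi_k\|_{L^3(p_{k+1})}\le Ch_k^{r+1},\qquad\|e_k'\|\le Ch_k^n\le CK^{-\beta n}.\tag{18}$$

In particular, $\|e_k\|\le Ch_k^{r+1}$.

**A sharp displacement bound.** Start the chain at $Y_k\sim p_k$, with $k\le k_*$. Since $\sum_ih_i^{3/2}\le C$, induction using (18) shows the following for $k\le i\le k_*$. The law of $Y_i$ is at most $Cp_i$ plus a positive measure of mass $CK^{1-\beta n}$. So it splits into a part bounded by $Cp_i$ and a part of mass at most $CK^{1-\beta n}$.

Let $\Xi_i=\hat x_i-Y_i$ for $i<k_*$, and let $\Xi_{k_*}=Y_K-Y_{k_*}$. We bound $\mathbb E|\Xi_i|^{3/2}$ on the two parts.

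- The first part contributes at most $C\sigma_i^{3/2}$ if $i<k_*$. If $i=k_*$, it contributes at most $CK^{-3r/2}$, by (16).
- By Hölder's inequality and (15), the second part contributes at most $CK^{3\gamma/2+(1-\beta n)/4}\le CK^{-3\rho/2}$.

Now use $K^{-\rho}\le\min(\sigma_i,K^{-r})$, $\sum_{i\ge k}h_i\sigma_i=\sigma_k$ and Minkowski's inequality:

$$\|f_k-\varphi\|_{L^{3/2}(p_k)}\le\|Y_K-Y_k\|_{3/2}\le C(\sigma_k+K^{-r}).\tag{19}$$

**Accumulating the error.** For $k<k_*$, split

$$\int f_{k+1}\,de_k=\int\varphi\,de_k+\int(f_{k+1}-\varphi)\psi_k\,dp_{k+1}+\int(f_{k+1}-\varphi)\,de_k'.$$

For the first term, let $\tilde\varphi=\varphi*\mathcal N(0,\sigma_k^2I)$. Then $|\varphi-\tilde\varphi|\le C\sigma_k$ and $|\nabla^{r+1}\tilde\varphi|\le C\sigma_k^{-r}$. The rule and the posterior sampler share $r$ conditional moments, so Taylor's formula gives $|\int\tilde\varphi\,de_k|\le C\sigma_k^{-r}(h_k\sigma_k)^{r+1}$. Together with the bound on $\|e_k\|$, this bounds the first term by $C\sigma_kh_k^{r+1}$.

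The second term is at most $C(\sigma_k+K^{-r})h_k^{r+1}$, by Hölder's inequality, (18) and (19).

For the third term, note that $|e_k'|\le p_kQ_k+Cp_{k+1}$. By (15), $f_{k+1}-\varphi$ has $L^2$ norm at most $CK^\gamma$ under both measures. Cauchy–Schwarz bounds the term by $CK^{\gamma-\beta n/2}\le CK^{-r}h_k^{r+1}$.

Altogether,

$$\Big|\int f_{k+1}\,de_k\Big|\le C\big(K^{-\rho}n_k^{\rho-r-1}+K^{-r}n_k^{-r-1}\big).\tag{20}$$

Since $\rho>r$, the first terms on the right sum to $O(K^{-r})$. The second terms sum to $O(K^{-r-\beta r})$. Substituting in (17) completes the proof. ∎

### A.7 Random guidance scales

For any weights,

$$s_2-s_3=b^2+\sum_la_l^2(1-a_l).\tag{21}$$

If $s_2=1$, every term on the right is nonnegative. They all vanish only when $b=0$, one $a_l$ equals $1$, and the others are $0$. That is the posterior sampler.

*Proof of Proposition 3.* Since $s_2(0)=1/m_0<1$, the equation $s_2(w)=1$ has a root $w_-<0$. By (21), $s_3(w_-)<1$. So the cubic $s_3-s_2-(s_2-1)/m_1$ is negative at $w_-$. It tends to $+\infty$ as $w\to-\infty$, because $m_0<m_1$. Hence $w^\circ<w_-$, which gives $s_2(w^\circ)>1$ and $0<q^\circ<1$.

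We have $s_2(1)=1/m_1$ and $s_3(1)=1/m_1^2$. The definition of $q^\circ$ gives $\mathbb Es_2=1$. The equation in (5) can be rewritten as

$$s_3(w^\circ)-m_1^{-2}=(1+m_1^{-1})\big(s_2(w^\circ)-m_1^{-1}\big).$$

Thus $\mathbb Es_3=m_1^{-2}+(1+m_1^{-1})(1-m_1^{-1})=1$. ∎

*Proof of Proposition 5.* It suffices to show that $s_3(w)<s_2(w)$ for all $w\ge0$.

For $0\le w\le m_1$, all weights are at most $1$, and some weight lies outside $\{0,1\}$. So (21) is positive.

For $w>m_1$, we have $(w-1)/m_0\ge(w-1)/(m_1-1)\ge w/m_1$. Therefore

$$s_3(w)=w\Big(\frac w{m_1}\Big)^2-(w-1)\Big(\frac{w-1}{m_0}\Big)^2\le\Big(\frac w{m_1}\Big)^2<s_2(w).\qquad∎$$

### A.8 Lower bounds

*Proof of Theorem 4.* Since $\ell$ is arbitrary, we may rescale so that $\sigma_0=1$. Put $\delta_k=\sigma_k-\sigma_{k+1}$, so that $\delta_k\le\rho/K$ and $\sum\delta_k=1$. In terms of characteristic functions,

$$\mathrm{MMD}^2(q_K,\mu)=\mathbb E_{\omega\sim\mathcal N(0,\ell^{-2})}\,|\hat q_K(\omega)-\hat\mu(\omega)|^2.$$

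By Fatou's lemma, it suffices to show that $\liminf K^r|\hat q_K(\omega)-\hat\mu(\omega)|>0$ for all $\omega$ in some interval.

**Orders one and three.** Take $\mu=\mathcal N(0,1)$. Let $s_{2,k}$ be the value of $s_2$ drawn at step $k$. Given all the weights,

$$Y_{k+1}=\Big(1-\frac{\delta_k\sigma_k}{1+\sigma_k^2}\Big)Y_k+\delta_k\sqrt{\frac{s_{2,k}}{1+\sigma_k^2}}\;\varepsilon_k$$

with independent standard Gaussians $\varepsilon_k$. When every $s_{2,k}$ equals $1$, this is the posterior sampler, whose output has variance $1$. So $Y_K$ is conditionally $\mathcal N(0,1+\mathcal V)$, where

$$\mathcal V=\sum_ku_k(s_{2,k}-1)$$

and the deterministic coefficients satisfy $c\delta_k^2\le u_k\le\delta_k^2$. In particular $|\mathcal V|\le C/K$, and

$$\hat q_K(\omega)-\hat\mu(\omega)=e^{-\omega^2/2}\big(\mathbb Ee^{-\omega^2\mathcal V/2}-1\big).$$

Let $\omega\in[1,2]$. If $r=1$, then $|\mathbb E\mathcal V|\ge c/K$, so this difference has size at least $c/K$ for large $K$.

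If $r=3$, then $\operatorname{Var}s_2>0$. Otherwise $s_2=1$ almost surely, and (21) with $\mathbb Es_3=1$ would make the rule the posterior sampler. Since $\mathbb E\mathcal V=0$, the difference is at least $c\,\mathbb E\mathcal V^2\ge c\sum\delta_k^4\ge cK^{-3}$.

**Order two.** Here $\mathbb Es_2=1$ and $\mathbb Es_3\ne1$. Take $\mu(dx)\propto(1+\epsilon\cos x)e^{-x^2/2}dx$ with $0<\epsilon\le1/2$. With $\nu=1+\sigma^2$,

$$p_\sigma(y)\propto e^{-y^2/2\nu}\big(1+\epsilon e^{-\sigma^2/2\nu}\cos(y/\nu)\big).$$

Apply (17) to $\varphi(x)=\cos\omega x$, and fix a small $\eta>0$. By (20), the steps with $\sigma_k<\eta$ contribute at most $(C\eta^{1-2/\rho}+o(1))K^{-2}$.

The remaining steps have $h_k=O(1/K)$. The third posterior cumulant is $\sigma^6\partial_y^3\log p_\sigma$. So Lemma 6 with $n=4$ gives, in the norm $\|\cdot\|$,

$$e_k=\frac{1-\mathbb Es_3}6\,\delta_k^3\sigma_k^3\,\partial_y^3\big(p_k\,\partial_y^3\log p_k\big)+O(K^{-4}).$$

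The function $\partial_y^3(p_\sigma\partial_y^3\log p_\sigma)$ is continuous in $(\sigma,y)$ and bounded by $C\epsilon e^{-y^2/8}$.

Let $\Psi_\sigma$ be the flow of $dy/d\sigma=-\sigma\,\partial_y\log p_\sigma(y)$ from level $\sigma$ to level $0$. This vector field is smooth and uniformly Lipschitz in $y$. The sampler is its Euler scheme plus martingale increments of conditional variance $h_k^2\Sigma\le C\delta_k^2$. The discrete Grönwall inequality therefore gives

$$|f_k(y)-\varphi(\Psi_{\sigma_k}(y))|\le C(1+|y|)K^{-1/2}.$$

Moreover, $K\delta_k=\rho\sigma_k^{1-1/\rho}+O(1/K)$. Letting $K\to\infty$ and then $\eta\to0$, we obtain

$$K^2\int\varphi\,d(q_K-\mu)\to\frac{(1-\mathbb Es_3)\rho^2}6\int_0^1\sigma^{5-2/\rho}\int\cos(\omega\Psi_\sigma(y))\,\partial_y^3\big(p_\sigma\partial_y^3\log p_\sigma\big)\,dy\,d\sigma.\tag{22}$$

It remains to show that this limit is nonzero. As $\epsilon\to0$, we have $\Psi_\sigma(y)\to y/\sqrt\nu$ and

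$$\epsilon^{-1}\partial_y^3\log p_\sigma\to e^{-\sigma^2/2\nu}\nu^{-3}\sin(y/\nu),$$

the latter together with all derivatives. Set $\omega=1$. By dominated convergence and three integrations by parts, $\epsilon^{-1}$ times the inner integral in (22) tends to

$$-e^{-\sigma^2/2\nu}\nu^{-9/2}\,\mathbb E\big[\sin Z\,\sin(Z/\sqrt\nu)\big]=-e^{-1}\nu^{-9/2}\sinh(\nu^{-1/2})<0.$$

The convergence is bounded uniformly in $\sigma$. So for a small fixed $\epsilon$, the limit (22) is nonzero at $\omega=1$. By continuity, it is nonzero on an interval around $1$. ∎

**The grid must be refined near zero.** Run the mean + covariance sampler on any grid with $\sigma_K=0$. Let $\delta=\sigma_{K-1}$, and let $\mu$ be uniform on $\{-\delta,\delta\}$. For $k<K-1$, step (2) reads

$$\frac{Y_{k+1}}{\sigma_{k+1}}=\frac{Y_k}{\sigma_k}+\Big(\frac1{\sigma_{k+1}}-\frac1{\sigma_k}\Big)\hat x_k.$$

Since $\|\hat x_k\|_2=\delta$, we get $\|Y_{K-1}\|_2\le3\delta$. So $|Y_{K-1}|\le6\delta$ with probability at least $3/4$. On this event, $Y_K$ is conditionally Gaussian with standard deviation at least $\delta/\cosh6$. Its expected distance from $\{-\delta,\delta\}$ is therefore at least $c\delta$, and $W_1(q_K,\mu)\ge c\,\sigma_{K-1}$. On the uniform grid this equals $c\sigma_0/K$. On polynomial grids it shows that Theorem 2 fails for this sampler when $\rho<2$.
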